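\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Population Limits of Community Trees in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a law of large numbers for the community tree of the clique percolation method (CPM). Consider a dense network on $n$ vertices drawn from any compact latent space model with continuous edge probabilities in $(0,1)$, such as a stochastic block model. Its stable communities form a subtree of the community tree. After rescaling by $\log n$, this subtree and its persistent diagram converge to deterministic limits. The limiting tree is given by a variational formula, and it also determines where randomly drawn cliques merge in the full tree. It depends on the model in a Lipschitz manner, which gives stability under stochastic updates that touch every vertex. The proof rests on a new removal lemma for path decompositions of arbitrary length.
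\end{abstract}

\section{Introduction}

The clique percolation method (CPM \cite{palla}) finds overlapping communities in a network by gluing together $k$-cliques that share $k-1$ vertices. Chen, Chen, Guo and Banerjee \cite{chen} arranged the communities of all orders $k$ into one \emph{community tree}, which has since been used to track dynamic networks \cite{guo}. They bounded the change of its persistent diagram by a vertex cover quantity, the total star number (TSN), and asked how the tree responds to stochastic updates. The TSN cannot answer this, because random noise touches nearly every vertex. Behind their question lies a more basic one: when the network is a random sample, what does its community tree estimate?

In this paper, we answer this question for dense latent space models. To every model $W$ we attach a deterministic \emph{population community tree} $T_W$. We show that the observed tree converges to $T_W$ once its fragile communities are pruned. The pruning uses only the observed network, and some pruning is necessary even for Erd\H{o}s--R\'enyi graphs. We assume no assortativity, separation between blocks or low rank.

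The same question is central to the theory of cluster trees, where it has been studied for densities \cite{hartigan,chaudhuri} and for the level sets of a graphon \cite{eldridge}. There the population tree is prescribed and an estimator is designed for it. Here the algorithm is prescribed and its target has to be found. For the CPM, Bollob\'as and Riordan \cite{br} proved the percolation threshold predicted in \cite{derenyi}, for fixed $k$ in Erd\H{o}s--R\'enyi graphs. Barriers between large cliques or independent sets in those graphs were studied in \cite{jerrum,coja}. The closest result is that of Dole\v{z}al, Hladk\'y and M\'ath\'e \cite{dhm}, who found the asymptotic clique number of dense inhomogeneous random graphs. That number is the height of the full community tree. Our results concern its branching, which is decided by clique paths of unbounded length. To our knowledge, even the existence of limiting merge heights was not known in this generality.

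\section{Background}

\subsection{Clique communities and community trees}

Two $k$-cliques of a graph $G$ are adjacent if they share $k-1$ vertices, and a {\bf $k$-community} is a connected component of this relation. A clique with at least $k$ vertices lies in the $k$-community that contains its $k$-subsets. Each $k$-community thus lies in a unique $(k-1)$-community, and these inclusions form the {\bf community tree} $T(G)$.

The {\bf merge order} $m_G(K,K')$ of two cliques is the largest $k\ge0$ for which they lie in a common $k$-community. A {\bf $k$-chain} from $K$ to $K'$ is a sequence of cliques $K=K_0,\dots,K_T=K'$, with $T\geq 1$, such that $|K_{t-1}\cap K_t|\ge k$ for all $t$. A $k$-chain gives $m_G(K,K')\ge k$. Conversely, $m_G(K,K')\ge k$ gives a $(k-1)$-chain.

\subsection{Latent space models}

Let $\Omega$ be a compact metric space with a probability measure of full support, and let $W:\Omega^2\to(0,1)$ be symmetric and continuous. The network $G_n$ has $n$ vertices with independent random {\bf labels} $\xi_v\in\Omega$. Given the labels, each pair $uv$ is an edge independently with probability $W(\xi_u,\xi_v)$. Finite $\Omega$ gives the stochastic block models. We write $L=\log n$, and \emph{whp} means with probability tending to one.

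Put $c=\log(1/W)$, and let $c_->0$ and $c_+$ be its minimum and maximum. In a labelled graph, the {\bf cost} of an edge $uv$ is $c(\xi_u,\xi_v)$, and $c(F)$ is the total cost of an edge set $F$. Thus $F$ is present in $G_n$ with conditional probability $e^{-c(F)}$.

The {\bf profile} of a vertex set $A$ at scale $\lambda$ is the measure $\lambda^{-1}\sum_{v\in A}\delta_{\xi_v}$. We write $|x|$ for the mass of a measure $x$, and we metrize weak convergence by the bounded Lipschitz distance. A vertex set of $G_n$ is {\bf $\delta$-close} to $x$ if its profile at scale $L$ is within $\delta$ of $x$.

\section{Convergence of community trees}

\subsection{Stable communities and tree metrics}

\begin{definition}
Let $K,K'$ be disjoint cliques in a graph $G$ on $n$ vertices. Their {\bf stable merge order} $m^*_G(K,K')$ is the minimum of $m_{G'}(K,K')$ over all $G'$ obtained by deleting at most $(\log n)^3$ vertices and edges, leaving $K$ and $K'$ intact. A $k$-community is {\bf stable} if it contains two disjoint cliques with stable merge order at least $k$.
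\end{definition}

Ancestors of stable communities are stable, so the stable communities form a subtree $T^*(G)$ of $T(G)$.

We regard a tree as a family of sets $T_h$, $h\in\mathbb R$, with compatible ancestor maps $T_h\to T_{h'}$ for $h'\le h$, where $T_h$ is a single point for $h\le0$. For a community tree and $h>0$, the set $T_h$ consists of its $\lceil h\rceil$-communities. The rescaled tree $T/L$ has level sets $T_{hL}$. A tree is {\bf tame} if $T_h$ has finite image in $T_{h'}$ whenever $h'<h$.

An {\bf $\eps$-interleaving} \cite{morozov} of $T$ and $T'$ consists of maps $T_h\to T'_{h-\eps}$ and $T'_h\to T_{h-\eps}$ that commute with the ancestor maps and whose compositions are ancestor maps. The infimum of such $\eps$ is $d_I(T,T')$. Tame trees have persistent diagrams, which for finite trees are those of \cite{chen}, up to the convention for the death of the oldest component. Their bottleneck distance satisfies
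$$
d_B(T,T')\le d_I(T,T').
$$
This is the algebraic stability theorem \cite{chazal}, applied to the vector spaces with bases $T_h$ and $T'_h$.

\subsection{The population community tree}

A finite labelled graph $H$ is {\bf $\lambda$-feasible over} $R\subseteq V(H)$ if
\begin{equation}\label{eq:feas}
c\big(\text{edges of $H[X\cup R]$ that meet $X$}\big)\le\lambda|X|
\qquad\text{for all }X\subseteq V(H)\setminus R.
\end{equation}
For $\lambda=\log n$, this says that the roughly $n^{|X|}$ ways of placing $X$ make up for the probability of its edges. Let $\X$ be the set of limits, as $\lambda\to\infty$, of the profiles at scale $\lambda$ of complete graphs that are $\lambda$-feasible over $\emptyset$. This is a discrete form of the first moment condition used in \cite{dhm}. The set $\X$ is closed and its members have mass at most $2/c_-$, so it is compact.

\begin{definition}\label{def:bridge}
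A {\bf bridge} at scale $\lambda$ is a finite labelled graph $H$ with two disjoint cliques $A,A'$, its ends, such that no edge joins $A$ to $A'$ and $H$ is $\lambda$-feasible over $A\cup A'$. Its {\bf height} is the largest $h$ for which $H$ has an $h\lambda$-chain from $A$ to $A'$. For $x,y\in\X$, the {\bf population merge height} is
$$
m_W(x,y)=\sup\,\limsup_{i\to\infty}\,\mathrm{height}(H_i),
$$
where the supremum is over sequences of bridges $H_i$ whose scales tend to infinity and whose ends have profiles, at those scales, tending to $x$ and $y$.
\end{definition}

The function $m_W$ is symmetric, and $0\le m_W(x,y)\le|x|$. We will show that
\begin{equation}\label{eq:ultra}
m_W(x,z)\ge\min\{m_W(x,y),m_W(y,z)\}.
\end{equation}
Hence $m_W(x,y)\ge h$ is an equivalence relation on $\{x\in\X:m_W(x,x)\ge h\}$. Its classes form level $h$ of the {\bf population community tree} $T_W$.

\subsection{Convergence and stability theory}

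\begin{theorem}\label{thm:main}
The function $m_W$ is continuous and satisfies \eqref{eq:ultra}, and the tree $T_W$ is tame. Moreover,
$$
d_I\left(\frac{T^*(G_n)}{\log n},\,T_W\right)\longrightarrow0\quad\text{in probability.}
$$
In particular, the persistent diagrams converge in the bottleneck distance.
\end{theorem}

The next theorem locates individual cliques in the limit. Its second part involves no pruning, so it shows that $T_W$ is intrinsic to the CPM.

\begin{theorem}\label{thm:merge}
Let $\eps>0$.
\begin{itemize}
\item[(i)] There is $\delta>0$ such that whp, for all $x,y\in\X$ and all disjoint cliques $K,K'$ of $G_n$ that are $\delta$-close to $x,y$,
$$
\big|m^*_{G_n}(K,K')/L-m_W(x,y)\big|\le\eps .
$$
\item[(ii)] Let $x_1,\dots,x_r\in\X$, not necessarily distinct, and let $\delta>0$ be small enough. Draw $K_1,\dots,K_r$ in turn, with $K_i$ uniform among the cliques that are $\delta$-close to $x_i$ and disjoint from the earlier ones. Whp this is possible, and
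$$
\big|m_{G_n}(K_i,K_j)/L-m_W(x_i,x_j)\big|\le\eps\qquad\text{for all }i\ne j.
$$
\end{itemize}
\end{theorem}

Taking $x=y$ gives a sharp percolation threshold for every profile. Below order $(m_W(x,x)-\eps)L$, the cliques close to $x$ lie in one community. Above order $(m_W(x,x)+\eps)L$, two random ones lie in different communities.

Both theorems are proved in the appendix. The lower bounds come from embedding a blown-up bridge in $G_n$. The difficulty is to rule out better connections. A chain may return to the same vertices many times and may cover most of the network, so its union need not be feasible. Treating each visit as a new vertex also fails, because a rare configuration that is used repeatedly would be paid for repeatedly. We show that any chain can nevertheless be unfolded into a bridge, while remembering only $O(\log n)$ vertices at a time.

The variational formula also gives a stability theorem at the population level.

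\begin{theorem}\label{thm:stab}
Let $W,W'$ be models on $\Omega$ whose costs are both at least $c_-$ and satisfy $e^{-\theta}c\le c'\le e^{\theta}c$. Then $d_I(T_W,T_{W'})\le2\theta/c_-$. Hence, for any coupling of the networks $G_n,G_n'$ and any $\eps>0$, whp
$$
d_B\big(T^*(G_n),T^*(G_n')\big)\le(2\theta/c_-+\eps)\log n .
$$
\end{theorem}

\begin{proof}
A graph that is $\lambda$-feasible for one model is $e^\theta\lambda$-feasible for the other. So $x\mapsto e^{-\theta}x$ maps each profile space into the other, and
$$
m_{W'}(e^{-\theta}x,e^{-\theta}y)\ge e^{-\theta}m_W(x,y)\ge m_W(x,y)-2\theta/c_- .
$$
The same holds with the models exchanged, and this defines the two maps. Deleting vertices from an end of a bridge preserves feasibility. Thinning one end therefore gives
$$
m_W(x,e^{-2\theta}x)\ge m_W(x,x)-(1-e^{-2\theta})|x|\ge m_W(x,x)-4\theta/c_-,
$$
and likewise for $W'$. Thus the compositions are ancestor maps. The last claim follows from Theorem~\ref{thm:main}.
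\end{proof}

For instance, suppose that every pair of vertices changes its status independently with a small fixed probability $\pi$. The changed pairs form an Erd\H{o}s--R\'enyi graph, so the TSN, which is at least its vertex cover number, is at least $n-O(\log n)$. The updated network follows the model $(1-\pi)W+\pi(1-W)$, so the stable tree moves by only $O(\pi)\log n$, with a constant depending on $W$. An update that preserves the law of the network moves it by $o(\log n)$, even if every pair is resampled.

\section{Examples}

{\bf Networks with a dominant label.}
Suppose that some label $\xi^*$ satisfies $W(\xi^*,\cdot)\ge W(\xi,\cdot)$ for all $\xi$. This covers Erd\H{o}s--R\'enyi graphs and the degree models $W(\xi,\xi')=w(\xi)w(\xi')$. Then $c(\xi^*,\xi^*)=c_-$, and $T_W$ is a single branch of height $1/c_-$.

To see this, take a bridge of height $h>0$, and let $X$ be the set of vertices of its chain outside the ends. This set is nonempty. When a vertex of $X$ first appears, it is adjacent to at least $h\lambda$ vertices that appeared earlier. So \eqref{eq:feas} gives $h\le1/c_-$.

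Conversely, let $h<1/c_-$ and $k=\lfloor h\lambda\rfloor$. Label $1,\dots,M$ by $\xi^*$, join $i<j$ when $j-i\le k$, and take the first and last $k$ vertices as ends. Charge a fraction $\theta_i$ of the edge $ij$ to $i$ and the rest to $j$, where $\theta_i=0$ for $i\le k$, $\theta_i=1$ for $i\ge M-2k$, and $\theta_i$ is linear in between. The ends are charged only for their own edges. For large $M$, every other vertex is charged for at most $k+1$ edges, so this is a bridge for large $\lambda$. Its ends can be enlarged freely. Hence
$$
m_W(t\delta_{\xi^*},t'\delta_{\xi^*})=\min\{t,t',1/c_-\}\qquad(0\le t,t'\le2/c_-),
$$
and these profiles lie in $\X$. Finally, relabelling one end of any bridge by $\xi^*$ raises no cost. So $m_W(x,|x|\delta_{\xi^*})\ge m_W(x,x)$, and each level has at most one class.

Thus degree heterogeneity of this kind creates no branching in $T_W$. In contrast, apply Theorem~\ref{thm:merge}(ii) with every $x_i=(2/c_-)\delta_{\xi^*}$. It shows that the full tree has an unbounded number of branches of length about $L/c_-$. So $T(G_n)/L$ has no tame limit, and pruning is necessary.

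\medskip\noindent
{\bf Block models of arbitrary shape.}
Let $F$ be any graph on $\Omega=\{1,\dots,q\}$, with $q\ge2$, and put $\theta=1/(q(2^q+3q))$. Let $c$ equal $2$ on the diagonal, $\theta$ on the edges of $F$, and $1/\theta$ elsewhere. For a clique $S$ of $F$, put $x_S=(1-1/q)\sum_{a\in S}\delta_a$. Then
$$
|m_W(x_S,x_{S'})-m_F(S,S')|\le2 ,
$$
so $T_W$ contains the community tree of $F$ up to a bounded error.

For the lower bound, let $k=m_F(S,S')$. Pass from $S$ to $S'$ by at most $2^q$ additions and removals of single vertices, through cliques of size at least $k-1$. Then remove and restore each vertex of $S'$ in turn, and do this twice. Represent each stay of a vertex $a$ by a new clique of $\lfloor(1-1/q)\lambda\rfloor$ vertices labelled $a$, and join the groups that are present together. There are at most $2^q+3q$ groups. In \eqref{eq:feas}, edges inside groups cost at most $(1-1/q)\lambda|X|$ and the others cost at most $\lambda|X|/q$. This shows that $x_S\in\X$, and it gives bridges of limiting height at least $(1-1/q)(k-1)\ge k-2$.

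For the upper bound, \eqref{eq:feas} shows that each $x\in\X$ has $x(a)\le1$, and $\min\{x(a),x(a')\}\le2\theta$ for distinct nonadjacent $a,a'$. Whp every clique $K$ of $G_n$ is close to $\X$ (Section~\ref{sec:final}). So the labels occurring more than $3\theta L$ times in $K$ form a clique of $F$, of size at least $|K|/L-1/2$. This assignment preserves inclusion, so it turns an $hL$-chain in $G_n$ into an $(h-1/2)$-chain in $F$. Theorem~\ref{thm:merge} now gives the bound.

Deciding whether two cliques are joined by a $k$-chain is PSPACE-complete \cite{ito}, and replacing each vertex by an $M$-clique multiplies the best $k$ by $M$. So approximating $m_W$ within an additive constant, given the matrix $c$, is PSPACE-hard. One should therefore not expect a simple closed form in place of Definition~\ref{def:bridge}.

\section{Discussion and Future Work}

We have identified what the community tree of a dense latent space network estimates, and shown that its stable part tolerates stochastic updates. Several questions remain.
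\begin{itemize}
\item {\bf Rates and confidence sets.} Our proof gives no rate of convergence. A rate would need a bound on the scale and size of a nearly optimal bridge.
\item {\bf Sparse networks.} We use that $W$ is fixed and bounded away from $0$ and $1$. Edge probabilities that decay with $n$ are not covered.
\item {\bf The unstable communities.} Theorem~\ref{thm:merge}(ii) describes typical branches of the full tree. We do not know whether its whole rescaled persistent diagram converges as a set.
\item {\bf Practical pruning.} In these models, exhaustive search computes $T^*(G_n)$ in quasi-polynomial time whp. A faster consistent estimator based on the CPM would be useful.
\end{itemize}

\appendix
\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:merge}}

We first prove two deterministic lemmas and two estimates for $G_n$.

\subsection{A removal lemma for path decompositions}

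Let $V$ be a finite set in which each $v$ has a lifetime $[b(v),d(v)]$, from its birth to its death, with all endpoints distinct. The {\bf bag} $B_t$ is the set of vertices alive at time $t$. An edge is {\bf owned} by the end that dies first.

\begin{lemma}\label{lem:removal}
For every $\eps>0$ there are $\eta>0$ and $N_0$ with the following property. Let $N\ge N_0$, let all bags have at most $N$ vertices, and let $D$ be a graph on $V$. Then there is $D_0\subseteq D$ such that
\begin{itemize}
\item[(a)] each vertex owns at most $\eps N$ edges of $D_0$;
\item[(b)] every subset $K$ of a bag that spans at most $\eta N^2$ edges of $D$ has a subset $Z$ with $|Z|\le\eps N$ and $D[K\setminus Z]\subseteq D_0$.
\end{itemize}
\end{lemma}

For one bag, this is a form of the triangle removal lemma \cite{rs}. The point is that nothing depends on the number of bags containing a vertex. We use partitions generated by the neighborhoods of random vertices, as in \cite{tao}.

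\begin{proof}
{\bf Part I: One bag.}
Let $0<\zeta<1$. We claim that, for small $\eta$ and large $N$, each bag $B$ has a graph $D_B\subseteq D[B]$ of maximum degree at most $\zeta N$ that satisfies (b) for subsets of $B$, with $\zeta$ in place of $\eps$.

Pad $B$ with isolated vertices to size $N$, and put $\theta=\zeta^2/20$. Szemer\'edi's lemma \cite{sz} gives an equitable partition into between $1/\theta$ and $M(\theta)$ parts in which all but a $\theta$-fraction of the pairs are $\theta$-regular. At most $4\theta N^2$ edges lie inside parts, in irregular pairs, or in pairs of density below $2\theta$. Call a vertex heavy if it meets more than $\zeta N$ of these edges, and let $D_B$ consist of those with no heavy end. Let $Z$ contain the heavy vertices of $K$ and its vertices in parts of which it holds less than a $\theta$-fraction. Then $|Z|\le8\theta N/\zeta+\theta N\le\zeta N$. An edge of $D[K\setminus Z]$ outside $D_B$ lies in a dense regular pair, and it forces $K$ to span at least $\theta(\theta N/2M)^2$ edges. This is impossible for small $\eta$.

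\smallskip\noindent
{\bf Part II: Randomization.}
It suffices to construct a random $E\subseteq D$ and random sets $Z=Z(K)$ such that $D[K\setminus Z]\subseteq E$ always holds, each vertex owns $O(\eps N)$ edges of $E$ in expectation, and $\mathbb E|Z|=O(\eps N)$, with absolute constants. Indeed, take the edges that lie in $E$ with probability at least $1/3$, and the vertices that lie in $Z$ with probability at least $1/3$. For each edge $uv$ of $D[K]$, one of the events $uv\in E$, $u\in Z$, $v\in Z$ has probability at least $1/3$. So the lemma follows after rescaling $\eps$.

Assume $\eps<1/2$, and set $\alpha=\eps^2$, $\tau=\alpha^4/4$, $J=\lceil1/(\eps\tau)\rceil$ and
$$
q_0=1/\eps,\qquad \rho_i=\alpha2^{-q_i/\eps},\qquad q_{i+1}=\frac{2q_0}{\eps\alpha^2\rho_i},\qquad q=q_{J+1}.
$$
Let $\beta=\eps/q$ and $\zeta=\eps\beta/q$. Take $\eta\le\eps/q$ and $N_0\ge q$ as Part I requires for this $\zeta$.

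Give the vertices independent uniform marks in $[0,1]$. Let $\Lambda_i$ be the set of vertices with mark at most $q_i/N$, and put $\Lambda=\Lambda_{J+1}$. Independently, choose $j$ uniformly from $\{1,\dots,J\}$. We use two facts: $\mathbb E|\Lambda_i\cap B_t|\le q_i$, and
\begin{itemize}
\item[$(*)$] in a fixed list of distinct vertices, the expected number of entries not preceded by a member of $\Lambda_i$ is at most $N/q_i$.
\end{itemize}

Fix $K\subseteq B_t$ as in (b). The rules for $E$ below do not depend on $K$ or $t$. Call $v\in B_t$ {\bf crossed} if some $y\in\Lambda\cap B_t$ has $b(y)>b(v)$ and $d(y)>d(v)$.

\smallskip\noindent
{\bf Part III: Edges with a crossed owner.}
For each $y$, list $B_{b(y)}$ in order of death. The \emph{checkpoints} of $y$ are the death times of every $\lceil\beta N\rceil$-th entry and of the last entry. For each $v$, put into $E$ the edges that $v$ owns in $D_{B_p}$, for all checkpoints $p$ of all $y\in\Lambda\cap B_{d(v)}$. Their expected number is at most $q(1/\beta+1)\zeta N\le2\eps N$.

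For each $y\in\Lambda\cap B_t$, let $p$ be its first checkpoint with $p\ge t$. Put into $Z$ the vertices of $K\cap B_{b(y)}$ that die before $p$, and the set that Part I assigns to $K\cap B_p$. This adds at most $q(\beta+\zeta)N\le2\eps N$ vertices in expectation.

Now let $uv\in D[K\setminus Z]$ be owned by $v$, and let $y$ cross $v$. Then $v\in B_{b(y)}$ and $y\in B_{d(v)}$. Since $v\notin Z$, we have $d(u)>d(v)\ge p$, so $u,v\in K\cap B_p$. Hence $uv\in D_{B_p}$ and $uv\in E$.

\smallskip\noindent
{\bf Part IV: Edges with an uncrossed owner.}
Define
$$
\Gamma(v)=\{w:b(w)<b(v),\ d(w)>d(v)\},\qquad Y(v)=\{w:b(v)<b(w)<d(v)<d(w)\}.
$$
If $v\in B_t$ is uncrossed, then for every $i$,
\begin{equation}\label{eq:nested}
\Lambda_i\cap\Gamma(v)=\{y\in\Lambda_i\cap B_t:d(y)>d(v)\}.
\end{equation}
The left side does not depend on $t$, and the sets on the right are nested as $v$ varies.

If $\Lambda_0\cap\Gamma(v)$ is nonempty, let $z(v)$ be its first member to die, and put $U(v)=B_{d(z(v))}$. Partition $U(v)$ according to $D$-adjacency to the members of $\Lambda_i\cap\Gamma(v)$, and call this partition $\mathcal P_i(v)$. For $u\in U(v)$, let $g_i(u)$ be the proportion of $D$-neighbors of $v$ in the cell of $u$. Put an edge $uv\in D$ owned by $v$ into $E$ in each of these cases:
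\begin{itemize}
\item[(E1)] $u\in Y(v)$ is born before every member of $\Lambda\cap Y(v)$;
\item[(E2)] $u\in\Gamma(v)$ dies before every member of $\Lambda_0\cap\Gamma(v)$;
\item[(E3)] $u\in U(v)$, and either $g_j(u)<\alpha$ or the mean of $(g_{j+1}-g_j)^2$ over the $\mathcal P_j(v)$-cell of $u$ exceeds $\tau$.
\end{itemize}
By $(*)$, (E1) and (E2) each give $v$ at most $\eps N$ edges in expectation. The partitions refine one another, so orthogonality gives $\sum_{i=1}^J\sum_{u}(g_{i+1}(u)-g_i(u))^2\le N$. Averaging over $j$, (E3) gives at most $\alpha N+N/(J\tau)\le2\eps N$ edges.

We add three sets to $Z$.

(Z1) Add the vertices of $K$ that have a $D$-neighbor in $\Lambda\cap K$. Their expected number is at most $2q\eta N\le2\eps N$. Let $K_1$ be $K$ without these vertices.

(Z2) For $z\in\Lambda_0\cap B_t$ and real $r$, partition $B_{d(z)}$ according to $D$-adjacency to the $y\in\Lambda_j\cap B_t$ with $d(y)>r$. Add $S\cap K_1$ for each cell $S$ with $|S\cap K_1|<\alpha|S|$ or $|S|<\rho_jN$. For fixed $z$, these partitions form a chain. So the maximal cells of the first kind are disjoint, and they contribute at most $\alpha N$. With probability at least $1-\eps$ we have $|\Lambda_j\cap B_t|\le q_j/\eps$. Then the finest partition has at most $2^{q_j/\eps}$ cells, and cells of the second kind cover at most $\alpha N$ vertices. The expected total is at most $2\alpha q_0N+\eps N=3\eps N$.

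(Z3) For $z\in\Lambda_0\cap B_t$ and $v\in K$, let $F_z(v)$ be the set of $D$-neighbors of $v$ in $B_{d(z)}$ that have no $D$-neighbor $y\in\Lambda_{j+1}\cap K$ with $d(y)>d(v)$. Add $v$ if $|F_z(v)|\ge\alpha^2\rho_jN/2$ for some $z$. For each $u\in B_{d(z)}$, apply $(*)$ to its $D$-neighbors in $K$, in decreasing order of death. Conditioning on $z\in\Lambda_0$ can only lower the count. Given $j$, we obtain $\mathbb E\sum_{z,v}|F_z(v)|\le q_0N^2/q_{j+1}$. By the choice of $q_{j+1}$, at most $\eps N$ vertices are added in expectation.

Suppose that $uv\in D[K\setminus Z]$ is not in $E$ and that its owner $v$ is uncrossed. All members of $\Lambda\cap Y(v)$ are born after $t$, so (E1) excludes $u\in Y(v)$. Hence $u\in\Gamma(v)$. By (E2), $z=z(v)$ exists and $u\in U(v)$. Also $z\in B_t$. Let $S$ be the $\mathcal P_j(v)$-cell of $u$. By \eqref{eq:nested} and (Z2), $|S\cap K_1|\ge\alpha|S|$ and $|S|\ge\rho_jN$. By (E3) and the Cauchy--Schwarz inequality,
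$$
\sum_{w\in S\cap K_1}g_{j+1}(w)\ge\alpha^2|S|-\sqrt\tau\,|S|\ge\alpha^2\rho_jN/2 .
$$
Let $U'$ be the set of vertices of $U(v)$ with no $D$-neighbor in $\Lambda_{j+1}\cap\Gamma(v)\cap K$. It contains $S\cap K_1$ and is a union of cells of $\mathcal P_{j+1}(v)$. So $\sum_{w\in U'}g_{j+1}(w)$ is the number of $D$-neighbors of $v$ in $U'$, which is $|F_z(v)|$ by \eqref{eq:nested}. Thus (Z3) puts $v$ into $Z$, a contradiction.
\end{proof}

\subsection{Unfolding a chain into a bridge}

A graph is {\bf $\ell$-simple} if its vertices can be split into at most $\ell$ classes so that the adjacency of two distinct vertices depends only on their classes. Let $G$ be a labelled graph and $R\subseteq V(G)$. An {\bf excess over $R$}, with parameters $(C,\gamma,\sigma,\ell)$, is a set $X\subseteq V(G)\setminus R$ with $|X|\le CL$ for which there is an $\ell$-simple graph $F$ on $X\cup R$ such that
$$
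F\text{ has no edge inside }R,\qquad |E(F)\setminus E(G)|\le\sigma L^2,\qquad c(F)>L|X|+\gamma L^2 .
$$

\begin{lemma}\label{lem:unfold}
Let $0<\eps<1$, $\omega>0$, $C=1+5\omega/\eps$ and $\gamma=\eps^2$. For every $\sigma>0$ there is $\ell$ such that the following holds for large $L$. Let $G$ be a labelled graph with no clique larger than $\omega L$. Let $A,A'$ be disjoint cliques with no edge between them and no excess over $R=A\cup A'$. If $G$ has a $k$-chain from $A$ to $A'$, then some bridge at scale $(1+2\eps)L$ has ends $A,A'$ and a $(k-3\eps L)$-chain between them.
\end{lemma}

The choice of memory below adapts the closure operation of Shelah and Spencer \cite{ss} and Hrushovski's amalgamation (see \cite{bs}). Those methods count all edges. In a dense graph this would give closures that are far too large, so we count only selected edges and recover the rest by Lemma~\ref{lem:removal}.

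\begin{proof}
Let $N=\lfloor CL\rfloor$ and $\eps'=\eps/(C(1+c_+))$. Choose $\eta$ so that Lemma~\ref{lem:removal} holds for $\eps'$ with $2\eta$. Put $\kappa=\sigma\eta/(12C^2)$ and $\delta=\kappa\eta$, and choose an integer $q$ with $e^{-q\delta}\le\kappa$. Let $K_0,\dots,K_T$ be the chain.

\smallskip\noindent
{\bf Part I: The memory.}
We create copies of vertices of $G$, with the same labels. Start with $M_{-1}=R$. At time $s=0,\dots,T$, form $B_s$ by adding to $M_{s-1}$ a new copy of each vertex of $K_s$ that has no copy there. We regard $K_s$ as a subset of $B_s$. The members of $B_s$ copy distinct vertices, so $B_s$ inherits adjacency from $G$. We will choose a memory $M_s$ with $R\cup K_s\subseteq M_s\subseteq B_s$, and the copies in $B_s\setminus M_s$ die at time $s$. Since $K_s\subseteq M_s$, consecutive cliques still share at least $k$ copies.

We maintain $|B_s|\le N$, which holds for $B_0=R$. For $t\le s$, call $v\in(K_t\cap B_s)\setminus R$ {\bf typical for $(t,s)$} if at most $\kappa N$ vertices $w\in B_t\cap B_s$ satisfy
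\begin{equation}\label{eq:typ}
w\text{ is a non-neighbor of $v$ and has at most $\delta N$ non-neighbors in }K_t\cap B_s .
\end{equation}
Here a vertex is not its own non-neighbor. For each $v\in B_s\setminus R$, consider the sets $K_t\cap B_s$ such that $v$ is typical for $(t,s)$. Greedily select at most $1/\eta$ of them so that their union misses at most $\eta N$ vertices of each such set. Join $v$ to every other vertex in this union. These edges form a graph $Q_s$ on $B_s$.

We claim that
\begin{equation}\label{eq:Q}
c(Q_s[X\cup R])\le L|X|+\gamma L^2\qquad\text{for all }X\subseteq B_s\setminus R .
\end{equation}
Cut $B_s$, in order of birth, into at most $\lceil1/\kappa\rceil$ consecutive blocks of at most $2\kappa N$ copies. Each $B_t\cap B_s$ is an initial segment. Sample $\Lambda\subseteq B_s$ by keeping each copy independently with probability $q/N$. Let $S_t$ be the set of $w$ that lie in a block meeting $B_t$ and have no non-neighbor in $\Lambda\cap K_t$. Then $S_t\supseteq K_t\cap B_s$. If $v$ is typical for $(t,s)$, the expected number of its non-neighbors in $S_t$ is at most
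$$
2\kappa N+\kappa N+e^{-q\delta}N\le4\kappa N .
$$
Replace each selected set $K_t\cap B_s$ by $S_t$ to obtain a graph $F\supseteq Q_s$. By Markov's inequality, for some $\Lambda$ with $|\Lambda|\le3q$, at most $12\kappa N^2/\eta\le\sigma L^2$ edges of $F$ are absent from $G$. Every $S_t$ is a union of cells of one partition into at most $\ell_0=\lceil1/\kappa\rceil2^{3q}$ cells. Classifying each $v$ by its own cell and the cells it selects shows that $F$ is $\ell$-simple for $\ell=\ell_02^{\ell_0}$. Since there is no excess, \eqref{eq:Q} follows.

Now let $M_s$ minimize
$$
\varphi(S)=(1+\eps)L|S\setminus R|-c(Q_s[S])\qquad\text{over }R\cup K_s\subseteq S\subseteq B_s .
$$
By \eqref{eq:Q}, $\eps L|M_s\setminus R|-\gamma L^2\le\varphi(M_s)\le\varphi(R\cup K_s)\le2L|K_s\setminus R|$. Thus
$$
|M_s\setminus R|\le2|K_s\setminus R|/\eps+\eps L .
$$
This gives $|B_{s+1}|\le N$, so the construction continues. It also gives $|M_T\setminus R|\le\eps L$. At the end we discard the copies in $M_T\setminus R$, and we let $R$ die at time $T+1$. Let $V$ be the set of all copies not discarded.

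\smallskip\noindent
{\bf Part II: A feasible graph that nearly contains the chain.}
Let $P$ be the graph on $V$ consisting, for every $s\le T$, of the edges of $Q_s$ with an end that dies at time $s$. Given $X\subseteq V\setminus R$, let $X_s$ be its part that dies at time $s$. Each edge of $P[X\cup R]$ belongs, for some $s$, to $Q_s[M_s\cup X_s]$ and meets $X_s$. Since $\varphi(M_s\cup X_s)\ge\varphi(M_s)$, these edges cost at most $(1+\eps)L|X_s|$. Summing over $s$ shows that $P$ is $(1+\eps)L$-feasible over $R$.

Fix $t$. Count the pairs $(v,w)$ with $v\in(K_t\cap V)\setminus R$ and $w\in B_t\cap B_{d(v)}$ that satisfy \eqref{eq:typ} at time $s=d(v)$. For fixed $w$, all such $v$ are alive when the first of them dies, so there are at most $\delta N$ of them. Hence at most $\delta N/\kappa=\eta N$ of these $v$ fail to be typical for $(t,d(v))$. Every other such $v$ is joined in $P$ to all but $\eta N$ of the other members of $K_t\cap V$ that die no earlier. So at most $2\eta N^2$ pairs in $K_t\cap V$ are neither in $P$ nor inside $R$.

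\smallskip\noindent
{\bf Part III: Repair.}
Let $D$ be the graph of all these missing pairs, over all $t$. Extend the lifetimes by distinct amounts below $1/2$. This makes all endpoints distinct and keeps all bags of size at most $N$. Lemma~\ref{lem:removal} gives a graph $D_0$, and sets $K_t'$ obtained from $K_t\cap V$ by deleting at most $\eps'N\le\eps L$ copies.

Let $H$ consist of $P$, $D_0$ and the cliques $A,A'$. Every edge of $D_0$ is owned by a vertex outside $R$, and the edges owned by one vertex cost at most $c_+\eps'N\le\eps L$. So $H$ is a bridge at scale $(1+2\eps)L$. No $K_t$ meets both $A$ and $A'$, so each $K_t'$ is a clique of $H$. The sequence $A,K_0',\dots,K_T',A'$ is the required chain.
\end{proof}

\subsection{Two estimates for the random network}

\begin{lemma}\label{lem:excess}
For all $C,\gamma>0$ there is $\sigma>0$ such that, for every $\ell$, the following hold in $G_n$.
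\begin{itemize}
\item[(a)] Fix $R$ with $|R|\le CL$. Given the labels and the edges inside $R$, an excess over $R$ exists with probability at most $e^{-\gamma L^2/2}$ for large $n$.
\item[(b)] Whp, for every $R$ with $|R|\le CL$, some set of $O(L)$ vertices outside $R$ meets every excess over $R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) There are at most $n^i$ sets $X$ of size $i$, and $e^{O(L)}$ graphs $F$ for each. For small $\sigma$, there are at most $e^{\gamma L^2/8}$ choices for the absent edges of $F$. The other edges are all present with probability at most $n^{-i}e^{-(\gamma-c_+\sigma)L^2}$. A union bound proves (a).

(b) Let $J=\lceil(C+1)/\gamma\rceil$. Suppose that $X_1,\dots,X_J$ are disjoint excesses over $R$, and put $S=R\cup X_1\cup\dots\cup X_J$. Their graphs are edge-disjoint, so the union of these graphs costs more than $L|S\setminus R|+J\gamma L^2\ge L|S|+L^2$. Thus $S$ is an excess over $\emptyset$ with parameters $((J+1)C,1,J\sigma,(\ell+1)^J)$. For small $\sigma$, part (a) excludes this whp. The union of a maximal disjoint family of excesses is then the required set.
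\end{proof}

Put $\Phi(x)=|x|-\frac12\iint c\,dx\,dx$. This is a continuous function of $x$.

\begin{lemma}\label{lem:embed}
Let $0<\eps<1/3$. Let $\rho>0$ be so small that moving both labels by at most $\rho$ multiplies $c$ by at most $1+\eps$. Let $H$ be a fixed graph that is $\lambda$-feasible over $R$, with $\lambda\ge c_+/\eps$, and put $\beta=\lfloor(1-3\eps)L/\lambda\rfloor$. Whp the following holds for every set $Z$ of at most $3L^3$ vertices of $G_n$, and all disjoint sets $V_a\subseteq Z$ $(a\in R)$ of size at most $\beta$ with labels within $\rho$ of $\xi_a$.

There are disjoint $\beta$-cliques $V_v$ $(v\in V(H)\setminus R)$ outside $Z$, with labels within $\rho$ of $\xi_v$, such that $V_u$ and $V_v$ are completely joined for each edge $uv$ of $H$ not inside $R$. If $R=\emptyset$ and $H$ is complete with profile $x$ at scale $\lambda$, there are at least $\exp\{(\Phi(x)-4\eps|x|-o(1))L^2\}$ choices for $\bigcup_vV_v$.
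\end{lemma}

\begin{proof}
Whp the $\rho$-ball about each label of $H$ holds a positive proportion of the vertices. Condition on such labels, and fix $Z$ and the $V_a$. Give each $v\notin R$ a set of $\beta$ slots. Give each slot its own pool of $M=\lfloor n/L^2\rfloor$ vertices from the ball of $v$, disjoint from $Z$ and the other pools. By thinning, we may assume that each required edge between representatives of $u$ and $v$, where $u=v$ is allowed, has probability exactly $e^{-(1+\eps)c(\xi_u,\xi_v)}$.

Let $\mu$ be the expected number of successful choices of one vertex per pool. Janson's inequality \cite[Theorem 2.14]{jlr} says that at most $\mu/2$ choices succeed with probability at most $\exp(-\mu^2/(8\bar\Delta))$. Here $\bar\Delta$ is the sum of the joint success probabilities over ordered pairs of choices, possibly equal, that share a required edge.

Suppose that two choices agree exactly on a set $Y$ of slots. Let $y_v$ be the fraction of the slots of $v$ that lie in $Y$, and put $y_a=1$ for $a\in R$. With the labels of $H$, the shared edges cost at most
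$$
\beta^2\sum_{uv\in E(H),\ uv\not\subseteq R}y_uy_v\,c(\xi_u,\xi_v)+c_+\beta|Y|\le(\lambda+c_+)\beta|Y| .
$$
The inequality follows by averaging \eqref{eq:feas} over a random $X$ that contains each $v\notin R$ independently with probability $y_v$. Since $(1+\eps)(\lambda+c_+)\beta\le(1-\eps)L$ and there are $O(L)$ slots,
$$
\bar\Delta/\mu^2\le\sum_{Y\ne\emptyset}(n^{1-\eps}/M)^{|Y|}\le n^{-\eps/2}
$$
for large $n$. A union bound over the $e^{O(L^4)}$ choices of $Z$ and the $V_a$ proves the first claim. For the second, distinct choices have distinct unions, and
\[
\log\mu\ge\beta\lambda|x|\log M-(1+\eps)\beta^2\big(c(H)+c_+\lambda|x|/2\big)\ge(\Phi(x)-4\eps|x|-o(1))L^2 .\qedhere
\]
\end{proof}

\subsection{Completing the proofs}\label{sec:final}

Write $G=G_n$ and $\omega=3/c_-$. Constants in $O(\eps)$ depend only on $W$. We begin with two observations.

First, some clique $X$ has cost above $(L+\sqrt L)|X|$ with probability at most $\sum_{i\ge1}e^{-i\sqrt L}=o(1)$. So whp all cliques are $(L+\sqrt L)$-feasible over $\emptyset$. By the definition of $\X$ and compactness, for every $\delta>0$,
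\begin{itemize}
\item[(A)] whp every clique has at most $\omega L$ vertices and is $\delta$-close to some point of $\X$.
\end{itemize}
Second, apply Lemma~\ref{lem:embed} to a feasible complete graph with profile near $x$, with $\eps$ and $\rho$ small. For every $x\in\X$ and $\delta,\theta>0$,
\begin{itemize}
\item[(B)] whp every set of at most $3L^3$ vertices is avoided by at least $e^{(\Phi(x)-\theta)L^2}$ cliques that are $\delta$-close to $x$, and in particular by at least one.
\end{itemize}

\noindent
{\bf Part I: Lower bound.}
Fix $x,y\in\X$ and a small $\eps>0$, and take $\rho$ as in Lemma~\ref{lem:embed}. Partition $\Omega$ into finitely many cells of diameter at most $\rho$ whose boundaries are null for $x+y$. Choose $\delta$ so that every $x'$ within $\delta$ of $x$ satisfies $\sum_S|x'(S)-x(S)|\le\eps$, the sum being over cells, and likewise for $y$. Fix a bridge $H$ at a scale $\lambda\ge c_+/\eps$, with height $h\ge m_W(x,y)-\eps$ and end profiles within $\delta$ of $x,y$.

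Let $K,K'$ be disjoint cliques that are $\delta$-close to $x,y$. Within each cell, distribute as many vertices of $K$ as possible among sets $V_a$, $a\in A$, of size at most $\beta$. Do the same for $K'$ and $A'$. As $\beta\le L/\lambda$, these sets fall short of size $\beta$ by at most $4\eps L$ in total.

Given a permitted deletion, let $Z$ consist of $K$, $K'$, the deleted vertices and the ends of the deleted edges. Lemma~\ref{lem:embed} blows up the chain of $H$ to a $(\beta\lambda h-4\eps L)$-chain from a subset of $K$ to a subset of $K'$, and this chain survives the deletion. So whp, for all such pairs,
\begin{equation}\label{eq:lb}
m_G(K,K')\ge m_G^*(K,K')\ge(m_W(x,y)-O(\eps))L .
\end{equation}

\noindent
{\bf Part II: Upper bound.}
By Definition~\ref{def:bridge}, there is $\delta_0>0$ such that every bridge at scale at least $1/\delta_0$, with end profiles within $\delta_0$ of $x,y$, has height at most $m_W(x,y)+\eps$. Let $\eps_1=\min\{\eps,\delta_0/(4\omega)\}$ and $\delta\le\delta_0/2$. Take $C,\gamma$ from Lemma~\ref{lem:unfold} for $\eps_1$, then $\sigma$ from Lemma~\ref{lem:excess}, and then $\ell$ from Lemma~\ref{lem:unfold}.

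Let $K,K'$ be disjoint cliques that are $\delta$-close to $x,y$. Their profiles at scale $(1+2\eps_1)L$ are within $\delta_0$ of $x,y$. On the event (A), Lemma~\ref{lem:unfold} therefore gives:
\begin{itemize}
\item[(C)] if a subgraph of $G$ has no edge between $K$ and $K'$ and no excess over $K\cup K'$, then its $k$-chains from $K$ to $K'$ have $k\le(m_W(x,y)+O(\eps))L$.
\end{itemize}
By Lemma~\ref{lem:excess}(b), whp such a subgraph can always be reached by deleting $O(L)$ vertices and $O(L^2)$ edges. So whp, for all such pairs,
\begin{equation}\label{eq:ub}
m_G^*(K,K')\le(m_W(x,y)+O(\eps))L .
\end{equation}

\noindent
{\bf Part III: Properties of $m_W$.}
Let $\delta$ be valid for \eqref{eq:lb} and \eqref{eq:ub} at $(x,y)$, and let $x',y'\in\X$ be within $\delta/2$ of $x,y$. By (B), whp there are disjoint cliques to which both bounds apply at both $(x,y)$ and $(x',y')$. Hence $|m_W(x,y)-m_W(x',y')|=O(\eps)$, and $m_W$ is continuous. Covering $\X^2$ by finitely many such neighborhoods proves Theorem~\ref{thm:merge}(i).

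Next take disjoint cliques $K,K''$ close to $x,z$, and a graph $G'$ attaining $m^*_G(K,K'')$. By (B), some clique $K'$ close to $y$ avoids $K$, $K''$, the deleted vertices and the ends of the deleted edges. Then
$$
m_G^*(K,K'')\ge\min\{m_{G'}(K,K'),m_{G'}(K',K'')\}\ge\min\{m_G^*(K,K'),m_G^*(K',K'')\}.
$$
Theorem~\ref{thm:merge}(i) now gives \eqref{eq:ultra}. In particular, $m_W(x,x)\ge m_W(x,y)$. For $h'<h$, each point of the compact set $\{x:m_W(x,x)\ge h\}$ has a neighborhood inside one class of level $h'$. So $T_W$ is tame.

\smallskip\noindent
{\bf Part IV: Random cliques.}
Use the parameters of Part II for $(x,y)=(x_i,x_j)$. Call a pair of disjoint cliques $K,K'$, $\delta$-close to $x,y$, \emph{exceptional} if there is an excess over $K\cup K'$, or if some $\lceil\eps L\rceil$ vertices of $K$ are completely joined to $\lceil\eps L\rceil$ vertices of $K'$.

For a pair that is not exceptional, remove from each clique of a chain the smaller of its intersections with $K$ and $K'$. The overlaps drop by at most $2\eps L$, and the new chain uses no edge between $K$ and $K'$. So (C) gives $m_G(K,K')\le(m_W(x,y)+O(\eps))L$.

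Given the labels and that $K,K'$ are cliques, the pair is exceptional with probability at most
$$
e^{-\gamma L^2/2}+4^{\omega L}e^{-c_-\eps^2L^2}\le e^{-6\theta L^2},
$$
where $\theta>0$ does not depend on $\delta$. For small $\delta$, a set of size $a$ that is $\delta$-close to $x$ is a clique with probability at most $n^{-a}e^{(\Phi(x)+\theta)L^2}$, and likewise for $y$. By Markov's inequality, whp there are at most $e^{(\Phi(x)+\Phi(y)-3\theta)L^2}$ exceptional pairs. By (B), any given pair is drawn as $(K_i,K_j)$ with probability at most $e^{-(\Phi(x)+\Phi(y)-2\theta)L^2}$. So whp $(K_i,K_j)$ is not exceptional. Together with \eqref{eq:lb}, this proves Theorem~\ref{thm:merge}(ii).

\smallskip\noindent
{\bf Part V: The interleaving.}
Fix $\eps>0$. Take $\delta$ from Theorem~\ref{thm:merge}(i), so small that moving both arguments by $\delta$ changes $m_W$ by at most $\eps$. Below, close means $\delta$-close. Apply (B) and Theorem~\ref{thm:merge}(ii), with a radius at most $\delta/2$, to a finite $\delta/2$-net of $\X$ in which each point is listed twice. Then whp (A) and Theorem~\ref{thm:merge}(i) hold, and for all $x,y\in\X$:
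\begin{itemize}
\item[(D)] some clique close to $x$ avoids any two given cliques;
\item[(E)] some two cliques close to $x,y$ have merge order at most $(m_W(x,y)+2\eps)L$.
\end{itemize}
Let $K,K'$ be any cliques close to $x,y$. Passing through a third clique given by (D), we obtain
\begin{equation}\label{eq:F1}
m_G(K,K')\ge(m_W(x,y)-\eps)L .
\end{equation}
Using \eqref{eq:F1} to link $K$ and $K'$ to the two cliques in (E), we also obtain
\begin{equation}\label{eq:F2}
m_W(x,y)\ge\min\{m_W(x,x),\,m_W(y,y),\,m_G(K,K')/L\}-3\eps .
\end{equation}

We now define the two maps at levels $h>4\eps$; at lower levels they are trivial. Given a stable $\lceil hL\rceil$-community, choose a pair $K,K'$ witnessing its stability, and choose $x\in\X$ to which $K$ is close. Theorem~\ref{thm:merge}(i) gives $m_W(x,x)\ge h-\eps$. Send the community to the class of $x$ at level $h-4\eps$. By \eqref{eq:F2}, this class does not depend on the choices.

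Conversely, send the class of $x$ at level $h$ to the $\lceil(h-4\eps)L\rceil$-community containing the cliques close to $x$. This is well defined by \eqref{eq:F1}. By (D) and Theorem~\ref{thm:merge}(i), the community is stable, with a witnessing pair close to $x$.

A witnessing pair of a community also witnesses its ancestors, so both maps commute with the ancestor maps. One composition sends a community to the lower community containing $K$. The other sends the class of $x$ to the lower class of $x$. Both are ancestor maps. Hence $d_I(T^*(G_n)/L,T_W)\le4\eps$ whp, which proves Theorem~\ref{thm:main}. \hfill$\Box$

\end{document}
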